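# Translation-Invariant Priors for Modal Markov Logic and the Finite Model Property

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Modal Markov logic assigns probabilities to epistemic formulas by reweighting the uniform distribution over non-equivalent situations. That distribution changes when unused propositions are added, and it degenerates in the limit. We ask which priors over infinitely many propositions can replace it, if they are to be unaffected by invertible redefinitions of the propositions. For every normal modal logic with finitely many operators, we prove that such a prior splits uniquely into two parts. One is a random finitely branching Kripke frame whose propositions are set by fair coins. In the other, all satisfiable propositional formulas are possible within a bounded number of steps. It follows that a weakly transitive logic, such as an extension of *K4* or a logic with common knowledge, has an invariant prior that gives every consistent formula positive probability if and only if it has the finite model property. We list all invariant priors for single-agent *K45*, *KD45* and *S5*. For their multi-agent versions we construct one that allows exact inference in polynomial space. In first-order logic, finite and ω-categorical structures take the place of the frames.

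## 1. INTRODUCTION

Papai, Kautz and Stefankovic [21] extended maximum entropy reasoning to the single-agent logics *K45*, *KD45* and *S5*. Their starting point is the uniform distribution over the non-equivalent epistemic situations of a finite vocabulary. This distribution gives positive probability to every consistent formula. It is also unaffected by a change to an interdefinable vocabulary, which only permutes the situations. However, it depends on propositions that are never mentioned. As their number grows, the probability that the agent believes $p$ tends to zero, whatever finite weight that belief is given. The authors suggested either making the weights depend on the vocabulary or giving up positivity, and left infinite domains for future work.

We determine when positivity, invariance under redefinition and independence of unused propositions can hold together. The main result (Theorem 1) is a representation theorem in the style of de Finetti. It holds for every normal modal logic with finitely many operators, Kripke complete or not. Outside the situations that degenerate in the way just described, an invariant prior must choose a finitely branching Kripke frame and then toss a fair coin for each proposition at each state. The hypothesis concerns only probabilities of formulas, yet it determines the distribution of the frame up to isomorphism.

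For weakly transitive logics, this shows that the three requirements are compatible exactly when the logic has the finite model property (Theorem 2). The negative half applies to any method that assigns probabilities to formulas. We also show that the degenerate part need not be a limit of random frames (Theorem 3). We then treat inference in the epistemic logics (Theorem 4) and carry the representation over to first-order logic (Theorem 5).

## 2. BACKGROUND

### 2.1 Normal Modal Logics

Formulas are built from the propositions $\Omega=\{p_1,p_2,\dots\}$ with Boolean connectives and operators $B_1,\dots,B_n$. We write $M_i$ for $\neg B_i\neg$, $\oplus$ for exclusive or, and $\Omega_m$ for $\{p_1,\dots,p_m\}$. A *logic* $L$ is a consistent normal modal logic; in particular, it is closed under substitution. For the standard facts below see [2, 5].

Let $E^d\phi$ be the conjunction of all formulas $B_{i_1}\cdots B_{i_j}\phi$ with $0\le j\le d$. The logic $L$ is *weakly transitive* if $E^dp\supset E^{d+1}p$ is a theorem for some $d$. Examples are all extensions of *K4*, and all epistemic logics in which one of the operators is common knowledge among all the agents.

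A *frame* $\mathcal F$ is a set of states with relations $R_1,\dots,R_n$ and a root from which every state is reachable. It is an *$L$-frame* if the theorems of $L$ hold at all states under all valuations. It is *finitely branching* if each state has finitely many successors. We write $\mathcal F|_d$ for its restriction to the states within $d$ steps of the root. The logic has the *finite model property* if every consistent formula holds at the root of some finite $L$-frame under some valuation.

### 2.2 Situations and Priors

Let $\mathcal X=\{0,1\}^\Omega$ be the space of truth assignments, and let $\mu$ be the fair-coin measure on it. A propositional formula $\beta$ defines a clopen set $[\beta]\subseteq\mathcal X$, whose measure we write as $\mu(\beta)$.

A *situation* is a maximal $L$-consistent set of formulas. The situations form a compact metrizable space $\Sigma_L$, whose clopen sets correspond to formulas. They are the states of the canonical model, where $uR_iv$ means that $B_i\phi\in u$ implies $\phi\in v$. In that model $\phi$ holds at $u$ iff $\phi\in u$.

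Let $\pi(u)\in\mathcal X$ be the assignment of $u$, and let $N_d(u)$ be the set of situations within $d$ steps of $u$. Put
$$N(u)=\bigcup_d N_d(u),\qquad V_d(u)=\pi(N_d(u)).$$
The sets $N_d(u)$ and $V_d(u)$ are closed, and $V_d(u)\subseteq[\beta]$ iff $E^d\beta\in u$.

A *prior* is a function $P$ from formulas to $[0,1]$ that gives theorems probability 1 and is additive on $L$-incompatible formulas. Equivalently, it is a Borel probability measure on $\Sigma_L$. It is *regular* if every consistent formula has positive probability. We write $E^\infty\phi$ for the event that $E^d\phi$ holds for all $d$, that is, that $\phi$ is true and commonly believed.

## 3. DEFINING THE MAXIMUM ENTROPY DISTRIBUTION

DEFINITION 1. *A substitution $\tau$ that moves finitely many propositions is a* translation *if there is another such substitution $\tau'$ for which $\tau\tau'p$ and $\tau'\tau p$ are $L$-equivalent to $p$, for every $p$. The* elementary *translations are the substitutions $p\mapsto p\oplus\psi$, where $\psi$ does not contain $p$ and is either propositional or of the form $B_iq$ with $q\in\Omega$.*

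*A prior is* invariant *if $P(\tau\phi)=P(\phi)$ for all formulas $\phi$ and translations $\tau$. It is* weakly invariant *if this holds for the elementary translations.*

Elementary translations are their own inverses. They have the form of Goodman's redefinition of "green" as "grue" [8].

Given a knowledge base $KB=\{(w_j,\phi_j)\}$ with finite weights, we want probabilities $\Pr_{KB}$ with the following properties.

(i) They are defined on all formulas over $\Omega$ at once, so that unused propositions play no role.

(ii) For propositional knowledge bases and queries, they agree with propositional Markov logic.

(iii) Every consistent formula has positive probability.

(iv) $\Pr_{\tau KB}(\tau\phi)=\Pr_{KB}(\phi)$ for every translation $\tau$.

The first three are the goals of [21], stated for an infinite vocabulary. Any method that meets all four yields a regular invariant prior when $KB$ is empty. Conversely, given a regular invariant prior $P$, define
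$$\Pr\nolimits_{KB}(\phi)=\frac1Z\int_{\{u\,:\,\phi\in u\}}\exp\Big(\sum_{j:\,\phi_j\in u}w_j\Big)\,dP(u),\tag{1}$$
where $Z$ normalizes. Properties (i), (iii) and (iv) are immediate. Property (ii) holds because translations can permute the assignments to $\Omega_m$ arbitrarily, so $P$ is uniform on them.

By the theory of exponential families [25], (1) maximizes entropy relative to $P$ subject to the probabilities it gives the $\phi_j$. Moreover, every vector of such probabilities in the relative interior of the feasible polytope is attained with finite weights. The problem is therefore to find the regular invariant priors.

For a countable frame $\mathcal F$, let $P_{\mathcal F}(\phi)$ be the probability that $\phi$ holds at the root when the states receive independent assignments with law $\mu$.

PROPOSITION 1. *If $\mathcal F$ is a countable $L$-frame, then $P_{\mathcal F}$ is a weakly invariant prior. If $\mathcal F$ is also finite, then $P_{\mathcal F}$ is invariant.*

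PROOF. Condition on all propositions except $p$. The translation $p\mapsto p\oplus\psi$ then flips the coins for $p$ on a fixed set of states, which preserves their law.

Now let $\mathcal F$ be finite. Choose $m$ so that $\phi$, $\tau$ and $\tau'$ involve only $\Omega_m$. Replacing the truth set of each $p$ by that of $\tau p$ permutes the finitely many valuations of $\Omega_m$, since $\tau'$ undoes the replacement. Hence $P_{\mathcal F}(\tau\phi)=P_{\mathcal F}(\phi)$. □

## 4. INFINITE DOMAINS

Call a situation $u$ *full* if $V_d(u)=\mathcal X$ for some $d$. This means that every satisfiable propositional formula holds somewhere within $d$ steps of $u$. We give the isomorphism classes of finitely branching frames the σ-algebra generated by the isomorphism types of the restrictions $\mathcal F|_d$.

THEOREM 1. *Let $L$ be any logic. Every weakly invariant prior for $L$ has a unique decomposition*
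$$P=\int P_{\mathcal F}\,d\nu(\mathcal F)+Q,\tag{2}$$
*where $\nu$ is a measure on the isomorphism classes of finitely branching $L$-frames and $Q$ is a weakly invariant measure carried by the full situations. Conversely, every probability measure of this form is a weakly invariant prior.*

The proof uses three lemmas. Let $\Gamma_m$ be the group of all permutations of $\{0,1\}^m$, acting on the first $m$ coordinates of $\mathcal X$, and let $\Gamma=\bigcup_m\Gamma_m$. The first two lemmas are versions of standard facts about symmetric random sets (cf. [17]).

LEMMA 1. *A random closed set $Y\subseteq\mathcal X$ with a $\Gamma$-invariant law is almost surely finite or equal to $\mathcal X$.*

PROOF. Let $K_m$ be the number of length-$m$ prefixes of members of $Y$. Given $K_m=j$, the set of prefixes is a uniformly random $j$-element subset of $\{0,1\}^m$. For a propositional formula $\beta$ over $\Omega_m$, it follows that
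$$\Pr(Y\subseteq[\beta],\ K_m\ge k)\le\mu(\beta)^k.$$
Let $m\to\infty$ and then $k\to\infty$. If $\beta$ is not a tautology, we find that $Y$ is almost surely not an infinite subset of $[\beta]$. Every proper closed subset of $\mathcal X$ lies in one of these countably many sets $[\beta]$. □

LEMMA 2. *The only $\Gamma$-invariant probability law on $k$-tuples of distinct members of $\mathcal X$ is $\mu^k$.*

PROOF. Under any such law, the length-$m$ prefixes are distinct with probability tending to 1. Given that they are distinct, they are uniformly distributed, because $\Gamma_m$ is transitive on tuples of distinct prefixes. Letting $m\to\infty$ shows that any two such laws agree on every event that depends on finitely many coordinates. □

A translation $\tau$ acts on situations by $\hat\tau(u)=\{\phi:\tau\phi\in u\}$. This map is a homeomorphism, and both it and its inverse preserve each $R_i$. It preserves the measure $P$ iff $P(\tau\phi)=P(\phi)$ for all $\phi$.

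Let $p\in\Omega_m$, and let $\beta$ describe one assignment to $\Omega_m\setminus\{p\}$. Then $p\mapsto p\oplus\beta$ exchanges two adjacent vertices of the cube $\{0,1\}^m$. These transpositions generate $\Gamma_m$. So if $P$ is weakly invariant, each $\gamma\in\Gamma$ lifts to a measure-preserving automorphism $\hat\gamma$ of the canonical frame with $\pi(\hat\gamma v)=\gamma\pi(v)$. In particular, the law of $V_d(u)$ is $\Gamma$-invariant.

The events used below are Borel, since each is described by countably many conditions of the form $\phi\in u$. The next lemma is the only step that uses the modal translations.

LEMMA 3. *Let $P$ be weakly invariant. For almost every $u$ that is not full, each $N_d(u)$ is finite and $\pi$ is injective on $N(u)$.*

PROOF. By Lemma 1, almost every situation that is not full lies in
$$A=\{u: V_d(u)\text{ is finite for all }d\}.$$
Condition on $A$ and on $|V_d(u)|=k$, and list $V_d(u)$ in uniformly random order. By Lemma 2 the list has law $\mu^k$. Hence almost every $u\in A$ has the following property.

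(∗) For all $d$ and all $Y\subseteq V_d(u)$, infinitely many propositions are true on $Y$ and false on $V_d(u)\setminus Y$.

Fix $i$ and distinct propositions $p,q$, and let $\tau$ be $p\mapsto p\oplus B_iq$. We have $N_d(\hat\tau u)=\hat\tau N_d(u)$. The assignment $\pi(\hat\tau v)$ is $\pi(v)$ with coordinate $p$ flipped when $B_iq\in v$. Thus $\hat\tau$ at most doubles $|V_d|$, and being an involution it maps $A$ onto $A$.

By (∗), distinct members of $V_d(u)$ differ outside coordinate $p$, so the translation cannot merge them. Therefore, almost surely on $A$,
$$|V_d(\hat\tau u)|\ge|V_d(u)|.\tag{3}$$
The inequality is strict if two members of $N_d(u)$ have the same assignment but disagree on $B_iq$. Both sides of (3) are finite and have the same distribution on $A$, so they are almost surely equal. Applying this to all $d,i,q$, we get the following for almost every $u\in A$.

(∗∗) Members of $N(u)$ with the same assignment agree on every formula $B_iq$ with $q\in\Omega$.

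Assume (∗) and (∗∗). We show that having the same assignment is a bisimulation on $N(u)$. Let $v,v'\in N_d(u)$ satisfy $\pi(v)=\pi(v')$, and let $vR_iw$. By (∗), some proposition $q$ is false at $\pi(w)$ and true on the rest of $V_{d+1}(u)$. Then $B_iq$ fails at $v$, and by (∗∗) it fails at $v'$. So $v'$ has an $R_i$-successor $w'$ at which $q$ is false, and necessarily $\pi(w')=\pi(w)$.

Bisimilar situations contain the same formulas and are therefore equal. Hence $\pi$ is injective on $N(u)$, and $|N_d(u)|=|V_d(u)|$ is finite. □

PROOF OF THEOREM 1. Let $A'$ be the set of situations that satisfy the conclusion of Lemma 3. It is preserved by every $\hat\gamma$. For $u\in A'$, let $\mathcal F(u)$ be the finitely branching frame on $N(u)$ with root $u$. Let $\nu$ be the image of $P|_{A'}$ under $u\mapsto\mathcal F(u)$, and let $Q$ be the restriction of $P$ to the full situations.

Fix $d$ and a finite frame $\mathcal H$. Condition on the event that $u\in A'$ and $\mathcal F(u)|_d\cong\mathcal H$, assuming that it has positive probability. Choose an isomorphism $h:\mathcal H\to\mathcal F(u)|_d$ uniformly at random. The entries of the tuple $(\pi(h(s)))_{s\in\mathcal H}$ are distinct. Its law is $\Gamma$-invariant, because $(\hat\gamma u,\hat\gamma\circ h)$ has the same law as $(u,h)$. By Lemma 2, the entries are independent with law $\mu$.

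A formula $\phi$ of modal depth at most $d$ therefore has conditional probability $P_{\mathcal H}(\phi)$. This equals $P_{\mathcal F}(\phi)$ whenever $\mathcal F|_d\cong\mathcal H$. Summing over the isomorphism types of $\mathcal H$ gives (2).

If $\theta\in L$, then $E^d\theta\in L$, so $P_{\mathcal F}(E^d\theta)=1$ for $\nu$-almost every $\mathcal F$. The truth of $E^d\theta$ at the root depends on finitely many coins, so it then holds under every valuation. There are countably many pairs $(\theta,d)$, and hence almost every $\mathcal F$ is an $L$-frame. Proposition 1 now gives both the weak invariance of $Q$ and the converse statement.

For uniqueness, give a finitely branching $L$-frame $\mathcal F$ a random valuation, and map each state to its theory. Almost surely distinct states have distinct assignments, so this map is injective. The theories of the $R_i$-successors of a state are dense among the $R_i$-successors of its theory. As they are finite in number, they are all of those successors. The map is thus an isomorphism from $\mathcal F$ onto $\mathcal F(u)$, where $u$ is the theory of the root.

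So $P_{\mathcal F}$ is carried by $\{u\in A':\mathcal F(u)\cong\mathcal F\}$. Since $A'$ contains no full situation, any decomposition (2) has the $\nu$ and $Q$ defined above. □

COROLLARY 1. *Let $P$ be weakly invariant, and let $\beta$ be a propositional formula that is not a tautology. Almost every situation $u$ satisfying $E^\infty\beta$ has finite $N(u)$. If $q$ does not occur in $\phi$, then*
$$P(\phi\wedge E^\infty q)=\sum_{\mathcal F\text{ finite}}\nu(\mathcal F)\,2^{-|\mathcal F|}\,P_{\mathcal F}(\phi).\tag{4}$$

PROOF. The event $E^\infty\beta$ contains no full situation. Under $P_{\mathcal F}$ it has probability $\mu(\beta)^{|\mathcal F|}$, which is zero for infinite $\mathcal F$. Finally, the coins for $q$ are independent of those that decide $\phi$. □

Thus, under an invariant prior, common knowledge of a single contingent propositional fact almost surely forces a finite state space.

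## 5. THE FINITE MODEL PROPERTY

THEOREM 2. *For every logic $L$ the following are equivalent.*

*(a) $L$ has the finite model property.*

*(b) $L$ has an invariant prior with $P(\phi\wedge E^\infty q)>0$ whenever $\phi$ is consistent and $q$ does not occur in $\phi$.*

*(c) $L$ has a weakly invariant prior with that property.*

*They imply the following two conditions, and are equivalent to each of them if $L$ is weakly transitive.*

*(d) $L$ has a regular invariant prior.*

*(e) $L$ has a regular weakly invariant prior.*

PROOF. Assume (a), and mix the priors $P_{\mathcal F}$ of the countably many finite $L$-frames with positive weights. Proposition 1 and (4) give (b). The implications from (b) to (c), from (b) to (d), and from (d) to (e) are immediate. If (c) holds and $\phi$ is consistent, then by (4) some finite $L$-frame has $P_{\mathcal F}(\phi)>0$. This proves (a).

Finally, let $L$ be weakly transitive, so that $E^\infty q$ is the formula $E^dq$ for some $d$. If $\phi$ is consistent and does not contain $q$, then $\phi\wedge E^dq$ is consistent, because substituting *true* for $q$ turns it into an equivalent of $\phi$. So (e) implies (c). □

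EXAMPLE 1. Goals (i)–(iv) can be met for multi-agent *S5* with common knowledge, which has the finite model property [13]. They cannot be met for Fine's extensions of *S4* that lack it [6].

They also cannot be met for the tense logic of $(\mathbb N,<)$, with operators for the future and the past. This logic is weakly transitive. It contains seriality for the future and Löb's axiom for the past, so a finite frame for it would be a strict partial order with no maximal element. By (4), every weakly invariant prior gives probability zero to "$q$ holds at all times".

Finally, no algorithm decides whether the goals can be met for *K4* extended by a given axiom, since the finite model property of such logics is undecidable [5, Chapter 17].

The obstruction comes from the modal translations. Let $L$ be any logic, and let $\phi$ be a consistent formula over $\Omega_m$. Take a model of $L$ with $\phi$ true at the root, and reinterpret every proposition as an independent, uniformly random Boolean function of the old $p_1,\dots,p_m$. The resulting prior is invariant under propositional translations and gives $\phi$ positive probability. Mixing over all $\phi$ makes it regular.

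If all translations are allowed, the obstruction appears with just one spare proposition. Letting the prior depend on the vocabulary therefore does not avoid it.

PROPOSITION 2. *Suppose that $E^dp\supset E^{d+1}p$ is a theorem of $L$. Let $\phi$ be a formula over $\Omega_m$ that is satisfiable in no finite $L$-frame, and put $q=p_{m+1}$. Let $P$ be a prior on the formulas over $\Omega_{m+1}$ that is invariant under $q\mapsto q\oplus\psi$ for every $\psi$ over $\Omega_m$. Then $P(\phi\wedge E^dq)=0$.*

PROOF. Work in the canonical model over $\Omega_m$, and let $\phi\in u$. If $N(u)$ were finite, all its subsets would be definable, and by closure under substitution it would be an $L$-frame. So $N(u)$ is infinite. For any $k$ there are then formulas $\psi_1,\dots,\psi_k$ over $\Omega_m$ with $\neg E^d(\psi_a\leftrightarrow\psi_b)\in u$ for all $a\ne b$.

By compactness, $\phi$ is equivalent to a finite disjunction of incompatible formulas $\chi$ over $\Omega_m$, each of which implies these conditions for some list $\psi_1,\dots,\psi_k$. For each $\chi$, the $k$ formulas $\chi\wedge E^d(q\oplus\psi_a)$ are pairwise incompatible, and all have probability $P(\chi\wedge E^dq)$. Hence $P(\chi\wedge E^dq)\le P(\chi)/k$. Summing over $\chi$ gives $P(\phi\wedge E^dq)\le1/k$ for every $k$. □

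One might expect the term $Q$ in (2) to be a limit of random frames with growing branching. This is false in general.

THEOREM 3. *There is an invariant prior for K4 that is not a pointwise limit of mixtures of the functions $P_{\mathcal F}$ with $\mathcal F$ countable.*

PROOF. The clopen subsets of $\mathcal X$ form a vector space over $\mathbb F_2$ under symmetric difference. Let $\ell$ be a uniformly random linear functional on it. Build a transitive model with three levels.

- For each $x\in\mathcal X$ there is a bottom state with assignment $x$ and no successors.
- For each $x\in\mathcal X$ and each clopen $U$ with $\mu(U)=1/2$ and $\ell(U)=1$, there is a middle state $(U,x)$. It has assignment $x$ and sees the bottom states in $U$.
- The root sees all other states. Its assignment $x_0$ has law $\mu$ and is independent of $\ell$.

Let $P(\phi)$ be the probability that $\phi$ holds at the root.

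Relabel the model by a translation $\tau$ such that $\tau$ and $\tau'$ involve only $\Omega_m$. Among states with the same successors, the new assignment is a function of the old one. This function reads and changes only the first $m$ coordinates, and it is injective because $\tau'$ undoes it. So $\tau$ acts by some $\gamma\in\Gamma_m$ on the bottom states, by some $\gamma_U\in\Gamma_m$ on the states $(U,x)$, and by some $\gamma_\ell\in\Gamma_m$ on $x_0$. The new model is isomorphic to the one built from the functional $U\mapsto\ell(\gamma^{-1}U)$ and the assignment $\gamma_\ell x_0$. This pair has the same law as $(\ell,x_0)$, so $P$ is invariant.

Put $f(\beta)=M(M\,\mathit{true}\wedge B\beta)$. If $\mu(\beta)=1/2$, then $f(\beta)$ holds at the root iff $\ell([\beta])=1$. Define
$$\alpha_1=\neg\big(f(p)\oplus f(q)\oplus f(p\oplus q)\big),\qquad \alpha_2=\big(f(p)\leftrightarrow f(p\oplus(q\wedge r))\big).$$
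Linearity gives $P(\alpha_1)=1$ and $P(\alpha_2)=1/2$.

On a countable frame, the truth value of $f(p)$ at the root is a monotone function of the coins for $p$. Let $h=(-1)^{f(p)}$. The Fourier formulas for the linearity test of [3] and for noise stability (see [18]) give
$$2P_{\mathcal F}(\alpha_1)-1=\sum_S\hat h(S)^3,\qquad 2P_{\mathcal F}(\alpha_2)-1=\sum_S2^{-|S|}\hat h(S)^2.$$
The discrete derivatives of $h$ have constant sign, so $|\hat h(S)|\le|\hat h(\{s\})|$ for $s\in S$. Parseval's identity then gives $3\hat h(S)^2\le1$ when $|S|\ge2$.

Put $W=\sum_{|S|\le1}\hat h(S)^2$. The first sum is at most $W+(1-W)/\sqrt3\le1/\sqrt3+W/2$, and the second is at least $W/2$. Hence
$$P_{\mathcal F}(\alpha_1)-P_{\mathcal F}(\alpha_2)\le\frac1{2\sqrt3}<\frac12 .$$
This bound passes to mixtures and limits, and $P$ violates it. □

## 6. INFERENCE

### 6.1 A Single Agent

The finite frames of *K45* are of two kinds. In $\mathcal O_k$ the root lies outside the cluster of $k$ states that it sees, and in $\mathcal I_k$ it lies inside. Table 1 gives the probability of $\phi_0\wedge B\phi$ for propositional $\phi_0$ and $\phi$. These values determine a prior, by reduction to depth one and inclusion-exclusion as in [21].

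| Prior | Logics | Probability of $\phi_0\wedge B\phi$ |
|---|---|---|
| $P_{\mathcal O_k}$ | *K45* for $k\ge0$, *KD45* for $k\ge1$ | $\mu(\phi_0)\,\mu(\phi)^k$ |
| $P_{\mathcal I_k}$, $k\ge1$ | all three | $\mu(\phi_0\wedge\phi)\,\mu(\phi)^{k-1}$ |
| $P_\infty=\lim_kP_{\mathcal I_k}$ | all three | $\mu(\phi_0)$ if $\phi$ is a tautology, otherwise 0 |

Table 1: The basic invariant priors for one agent, with $0^0=1$

COROLLARY 2. *For each of K45, KD45 and S5, every weakly invariant prior is invariant, and is a unique mixture of the priors listed for that logic in Table 1.*

PROOF. In a full situation $u$, the assignments the agent considers possible form a closed set that omits at most the point $\pi(u)$. This set is therefore $\mathcal X$. So $u$ is determined by $\pi(u)$, and by Lemma 2 the measure $Q$ is a multiple of $P_\infty$. Now apply Theorem 1. The listed priors are invariant by Proposition 1, since invariance passes to limits. □

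The counting rules of [21] show that its uniform distributions converge to $P_\infty$. A small change to that construction selects a different mixture.

EXAMPLE 2. Over $\Omega_m$, give a situation probability proportional to $z_m^{\,j}$, where $z_m>0$ and $j$ is the number of assignments considered possible. These are the maximum entropy distributions for a given expectation of $j$, and [21] takes $z_m=1$.

Summing out the last proposition replaces $z$ by $2z+z^2$. So the distributions for $m=1,2,\dots$ are consistent iff $1+z_m=(1+z_{m+1})^2$ for all $m$. Equivalently, $z_m=e^{\lambda/2^m}-1$ for some $\lambda>0$.

Let $K$ be Poisson with mean $\lambda$. Among $K$ random assignments, each member of $\{0,1\}^m$ occurs independently with odds $z_m$. The resulting prior therefore comes from $\mathcal O_K$ for *K45*, from $\mathcal O_K$ given $K\ge1$ for *KD45*, and from $\mathcal I_{K+1}$ for *S5*.

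### 6.2 Several Agents

Let $L$ be the $n$-agent version of *K45*, *KD45* or *S5*. We grow a random frame by a branching process. The root creates $K$ new states for each agent. A state created for agent $j$ creates $K$ new states for each agent $i\ne j$. The numbers $K$ are independent, with generating function $g(z)=1/(2-z)$ for *K45* and *S5*, and $g(z)=z/(2-z)$ for *KD45*.

The states that $w$ creates for $i$ form a *cluster*, to which $w$ is added in the case of *S5*. At $w$ and at each of these new states, agent $i$ considers exactly that cluster possible. The result is an $L$-frame. Let $P^*$ be the corresponding mixture of the priors $P_{\mathcal F}$.

THEOREM 4. *The prior $P^*$ is regular and invariant. Given a formula $\phi$, a rational $c$, and a knowledge base whose factors $e^{w_j}$ are given as rationals, one can decide in polynomial space whether $\Pr_{KB}(\phi)>c$ for the distribution (1) over $P^*$. For each $n\ge2$ this problem is PSPACE-complete.*

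PROOF. Cut the frame at level $d$, and give each state at that level a loop for every agent it lacks. This produces a finite $L$-frame without changing formulas of depth at most $d$ at the root. Invariance follows from Proposition 1.

A consistent formula has a finite model [13]. Unravel it by letting each copy of $w$ create, for agent $i$, one copy of every $R_i$-successor of $w$. The first $d$ levels, with the valuation of the relevant propositions, have positive probability. So $P^*$ is regular. Taking $KB$ empty and $c=0$ now gives the lower bound, because satisfiability is PSPACE-complete for $n\ge2$ [10, 13].

For the upper bound, let $\phi$ have depth $d$ and contain $m$ propositions. Let $S_h$ be the set of its subformulas of depth at most $h$. Let $T_h$ be the set of truth assignments to $S_h$ that respect the Boolean connectives. A *labelling* gives each state at level $d-h$, for $0\le h\le d$, a member of $T_h$ that agrees with its valuation. It is *consistent* if the following hold whenever a state with label $t\in T_h$, $h\ge1$, creates a cluster for $i$.

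(α) The labels of the new states agree with $t$ on all formulas $B_i\psi\in S_{h-1}$.

(β) A formula $B_i\psi\in S_h$ is true in $t$ iff $\psi$ is true in all labels of the cluster.

Induction on subformulas shows that the labelling by actual truth values is the only consistent one. For $B_i\psi$, use (β) at states not created for $i$, and then (α) at the others. So $P^*(\phi)$ is the expected number of consistent labellings that make $\phi$ true at the root.

For a state with label $t\in T_h$, let $x_h(i,t)$ be the expected number of ways to label consistently the states it creates for $i$, together with their descendants. Put $x_0(i,t)=1$. By independence,
$$P^*(\phi)=2^{-m}\sum_{t\in T_d,\ t\models\phi}\ \prod_i x_d(i,t).$$

For $h\ge1$, let $C$ and $D$ be the sets of $\psi$ such that $B_i\psi\in S_h$ is true, respectively false, in $t$. In the case of *S5*, we have $x_h(i,t)=0$ if $t$ falsifies a member of $C$, and otherwise we delete from $D$ the formulas that $t$ falsifies. Inclusion-exclusion gives
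$$x_h(i,t)=\sum_{J\subseteq D}(-1)^{|J|}\,g\Big(2^{-m}\sum_s\prod_{j\ne i}x_{h-1}(j,s)\Big),\tag{5}$$
where $s$ ranges over the labels in $T_{h-1}$ that satisfy (α) and make $C\cup J$ true. The argument of $g$ lies in $[0,1]$. Indeed, once the $B_i$-formulas at a new state are fixed, the same induction leaves at most one consistent labelling of that state and its descendants.

The recursion has depth $d$, and its sums have at most exponentially many terms. Formula (1) adds a ratio of two sums over the truth assignments to the $\phi_j$. Replace all sums and products by balanced binary trees, and keep numerators and denominators separately. This gives an integer arithmetic circuit of polynomial depth, whose wiring is computable in polynomial space and whose values have exponentially many bits.

Integer addition, multiplication and comparison have uniform Boolean circuits of depth polylogarithmic in the number of bits. The answer is therefore given by a uniform Boolean circuit of polynomial depth, which can be evaluated depth-first in polynomial space [4]. □

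EXAMPLE 3. In two-agent *S5* we get $P^*(B_2p)=\frac12g(\frac12)=\frac13$ and $P^*(B_1B_2p)=\frac13g(\frac13)=\frac15$.

## 7. FIRST-ORDER LANGUAGES

Consider the first-order language with equality and a $k$-ary predicate $p^{(k)}$ for each $p\in\Omega$ and $k\ge0$. Call a probability function on its sentences *invariant* if it is preserved by every substitution $R(\bar x)\mapsto R(\bar x)\oplus\psi(\bar x)$ in which $\psi$ does not contain $R$.

No such function is regular. Let $\theta$ say that a binary predicate is the graph of an injective function whose range omits exactly one element. Given $\theta$, there are formulas $\psi_0(x),\psi_1(x),\dots$ in that predicate which define distinct elements. For unary $R$, the sentences $\theta\wedge\forall x\,(R(x)\oplus\psi_j(x))$ are pairwise incompatible. They all have the probability of $\theta\wedge\forall x\,R(x)$, which must therefore be zero.

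A permutation group $G$ on a nonempty finite or countable set is *oligomorphic* if it has finitely many orbits on $k$-tuples for each $k$. Let $P_G$ be the probability function obtained by tossing a fair coin for each $k$-ary predicate and each orbit on $k$-tuples. It is invariant by the argument of Proposition 1, since definable relations are unions of orbits. The trivial group on a finite set gives the random-worlds distribution of [9].

THEOREM 5. *Every invariant probability function on first-order sentences is the sum of two measures. The first is a weighted mixture of the functions $P_G$ with $G$ oligomorphic. Under the second there is, almost surely, an arity $k$ such that every satisfiable Boolean combination of the atoms $p^{(k)}(x_1,\dots,x_k)$ has an instance.*

PROOF. We eliminate variables in the manner of Quine [23]. Turn a structure into a Kripke model whose states are its finite tuples and whose root is the empty tuple. A proposition $p$ holds at a $k$-tuple iff $p^{(k)}$ does. There are five relations, each applied where it is defined:

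- append an arbitrary element;
- delete the last entry;
- move the first entry to the end;
- swap the last two entries;
- stay in place if the last two entries are equal.

On $k$-tuples, every modal formula is equivalent to a first-order formula in $k$ free variables. The converse also holds. Appending expresses quantification. To express an atom, append its arguments, test the required equalities, and delete the old entries, permuting as needed.

The given function thus becomes a prior for the least normal logic with five operators. An elementary translation acts on each arity by a permitted substitution, and a formula evaluated at the root involves finitely many arities. So this prior is weakly invariant, and Theorem 1 applies.

Let $Y_k$ be the closure of the set of assignments of $k$-tuples. It depends only on the theory $u$ of the root, and $V_d(u)=Y_0\cup\dots\cup Y_d$. By Lemma 1, each $Y_k$ is almost surely finite or equal to $\mathcal X$. So almost every full situation has $Y_k=\mathcal X$ for some $k$, which is the claim about the second measure.

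For almost every other $u$, all the sets $N_k(u)$ are finite. A finite or countable structure with that theory then realizes finitely many $k$-types for each $k$. By the Ryll-Nardzewski theorem [14], it is finite or ω-categorical, its automorphism group $G$ is oligomorphic, and the orbits of $G$ are the types. As in the uniqueness part of Theorem 1, sending each tuple to its modal theory is a bounded morphism onto $\mathcal F(u)$. Its fibers are the orbits of $G$. A fair-coin valuation of $\mathcal F(u)$ therefore pulls back to fair coins on the orbits, so $P_{\mathcal F(u)}=P_G$. □

## 8. RELATED WORK

The problem comes from Section 5 of [21]. Papai and Kautz [20] later handled several agents by coarsening the state space. Weights that depend on the domain size were proposed in [16], and Example 2 is a modal instance of that idea. Consistency across domain sizes has been characterized for relational models in [15], where the individuals grow in number and the vocabulary is fixed. Asymptotic probabilities in large Kripke structures are studied in [11, 24]. Ghosh and Schwarzentruber [7] count tree models with a given branching factor in polynomial space, for a modal logic with counting.

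Halpern and Koller [12] show that invariance under all changes of representation, including refinements, rules out even a default assumption of independence. They propose restricting the changes and using relative entropy, and (1) follows their proposal. Our theorems describe the priors available when the changes are the invertible modal substitutions.

The closest classification we know is that of Panti [19], for Łukasiewicz logic. With at least two variables, Lebesgue measure is the only automorphism-invariant probability measure that vanishes on lower-dimensional zero sets. Symmetry and language invariance are also central to pure inductive logic [22]. Ackerman, Freer and Patel [1] characterize the countable structures that carry a measure invariant under permutations of individuals. Zantedeschi [26] proves a de Finetti theorem for valuations on a given Kripke frame, using the symmetries of that frame. In Theorem 1 no frame is given, and the symmetries act on the language.

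## 9. CONCLUSIONS AND FUTURE WORK

Outside the full situations, invariance under redefinition forces a prior to be a random Kripke frame with a fair-coin valuation. For weakly transitive logics, the goals of modal Markov logic can be met invariantly over an infinite vocabulary exactly when the logic has the finite model property. For multi-agent *K45*, *KD45* and *S5* they can be met with inference that has the same complexity as satisfiability.

Two questions remain. We classified the full part only for the three single-agent logics, and Theorem 3 shows that limits of frames do not describe it in general. For logics that are not weakly transitive, we showed that the finite model property is sufficient for a regular invariant prior, but we did not find an exact criterion.
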